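# Nash Equilibrium in Three-Player Matching $m$-Action Games with Heterogeneous Scores Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matching game, a player's score depends only on her action and on who else chose it. Fujimoto, Ariu, and Abe solved such a game for three players, although three-player games are hard in general. Their scores are the same for all actions and all players, so it was unclear whether the matching structure itself makes the game solvable. This study shows that it does not. When scores vary with both the action and the player, finding a Nash equilibrium to exponential precision is PPAD-complete. This holds even though the game has only $12m$ parameters and different actions interact only through three normalization constraints. We also show that the problem takes polynomial time if either symmetry is restored or if one player is removed. As a consequence, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, no efficient learning algorithm converges linearly at a polynomial rate in these games.

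## 1 Introduction

Learning in games asks whether agents who adapt independently reach a Nash equilibrium. They can do so quickly only if an equilibrium can be computed quickly. For general games with two or three players, this computation is PPAD-complete [1, 2, 3]. Positive results therefore need structure, and it matters which structure is enough.

One of the simplest structures is that of matching pennies, where players interact only when they choose the same action. It also underlies congestion games on parallel links [4] and security games, whose two-player equilibria can be found in polynomial time [5]. Fujimoto, Ariu, and Abe [6] introduced the Three-Player Matching $m$-Action ($m$-3MA) game to study what a third player changes. They analyzed its equilibria explicitly and contrasted this with the general hardness of three-player games. Matching games also have a fully polynomial-time approximation scheme, as a special case of a theorem on action-graph games by Daskalakis, Schoenebeck, Valiant, and Valiant [7]. These results suggest that matching games with few players might be easy.

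Known hardness results do not decide the matter. Those in [7] need unboundedly many player types or unbounded treewidth. Hardness for tree polymatrix games [8] and anonymous games [9, 10] uses many players. Sparse games [11] and constant-rank games [12] have two players, but their payoffs connect different actions, so the wiring of a circuit can be written into them. In Blotto games with a constant number of players [13], a single action covers many battlefields. In a matching game, no payoff connects two different actions, and the actions share only three numbers, the equilibrium payoffs of the players.

This study proves that three shared numbers are enough for PPAD-hardness. To our knowledge, this is the first hardness result for matching games with a constant number of players. The starting point is the double-roots equilibria of [6], in which one action can be played with two different probabilities at the same payoff. Such an action stores a bit, and the normalization constraints then become subset-sum equations in these bits. We construct three such equations whose every solution is the end of a line. We also give polynomial-time algorithms for the neighboring classes of games.

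## 2 Preliminary

### 2.1 Heterogeneous $m$-3MA games

Players X, Y, and Z, also numbered $1,2,3$ modulo $3$, each choose one of $m$ actions. Player $k$ choosing action $i$ receives

- $a_{k,i}$ if only player $k+1$ also chooses it,
- $b_{k,i}$ if only player $k-1$ does,
- $c_{k,i}$ if neither does, and
- $d_{k,i}$ if both do.

The scores are arbitrary rationals. In [6], they are independent of $k$ and $i$ and satisfy $b<c<a$ and $b<d<a$.

Under mixed strategies $\boldsymbol x,\boldsymbol y,\boldsymbol z\in\Delta^{m-1}$, action $i$ gives X the payoff
$$f_{1,i}=d_{1,i}y_iz_i+a_{1,i}y_i(1-z_i)+b_{1,i}(1-y_i)z_i+c_{1,i}(1-y_i)(1-z_i),$$
and $f_{2,i}$ and $f_{3,i}$ are defined cyclically. Every function that is affine in each of $y_i$ and $z_i$ has this form.

We call $C_k:=\max_i f_{k,i}$ the *value* of player $k$. A profile is an *$\varepsilon$-equilibrium* if $f_{k,i}\ge C_k-\varepsilon$ whenever $k$ plays $i$ with positive probability. This notion is polynomially equivalent to the one based on expected gains from deviation [2, 3]. The scores and $\varepsilon$ are written in binary, so polynomial time means polynomial in the size of the game and in $\log(1/\varepsilon)$.

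### 2.2 Real-world application

The examples in [6] are three firms choosing among markets and three species choosing among patches. In both, the locations differ from each other, and so do the competitors. Heterogeneous scores describe this situation while keeping the rule that only competitors at the same location interact.

## 3 Nash Equilibrium

### 3.1 Full analysis

**Theorem 1 (Hardness for three players).** *Finding an $\varepsilon$-equilibrium of a heterogeneous $m$-3MA game is PPAD-complete. For every fixed $\kappa>0$, it remains so for scores in $[0,1]$ and $\varepsilon=2^{-\lceil m^\kappa\rceil}$.*

The complete proof is in Appendices A.1–A.5.

**Proof Sketch.** Step 1 (Lemma 1): We rewrite End-of-Line so that its vertices are the $0/1$ solutions of linear equations, and its successor and predecessor maps are affine up to a constant number of corrections. This uses Bennett's method of uncomputing [14].

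Step 2 (Lemma 2): Two families of switches, driven by $C_1$ and $C_2$, store two vertices. We define a flow on a $5\times5$ grid in the $(C_1,C_2)$-plane. It depends on only three linear statistics of the switches and is conserved except at solutions. The horizontal and vertical routing follows the spirit of Chen and Deng [15], but our grid has constant size.

Step 3 (Lemma 3): A topological argument replaces the flow by three polynomial equations.

Step 4 (Lemma 4): We implement the switches by actions and the polynomials by three-player interactions. The three equations become the three normalization constraints. ∎

Each of the following restrictions removes the hardness.

**Theorem 2 (Tractable cases).** *An $\varepsilon$-equilibrium of a matching game can be found in polynomial time if*

1. *the scores do not depend on the action,*
2. *there are three players and the scores do not depend on the player, or*
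3. *there are two players.*

The complete proof is in Appendix A.6.

**Proof Sketch.** In case 1, uniform play is an equilibrium. In case 2, we look for a symmetric equilibrium, which has one value and one normalization constraint. This is a mountain-climbing problem [16] with $m$ climbers, and we search their route by a recursion that removes one turning point at a time. In case 3, we discard all but two of the actions at which the players attract each other. The values then determine the supports, except at four actions. ∎

### 3.2 Interpretation

**Corollary 1 (Other hard classes).** *Finding an $\varepsilon$-equilibrium is PPAD-complete in each of the following classes.*

- **(More players)** *Matching games with any fixed number $N\ge3$ of players.*
- **(Parallel links)** *Singleton congestion games with three players of weights $1,2,3$ and player-specific payoffs that need not be monotone in the total weight.*
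- **(Action graphs)** *Action-graph games with three agents whose graph is a disjoint union of triangles.*

*Proof.* For the first class, add players who affect nobody. For the second, the total weight on a link tells each of its users who else is there. For the third, take one node for each player and action, and join the nodes that share an action. Membership follows from [2], since the number of players is fixed. ∎

**(Precision)** For payoffs in $[0,1]$, Theorem 1 of [7] computes an $\varepsilon$-equilibrium in time polynomial in the input size and $1/\varepsilon$, provided the degree, the treewidth, and the number of player types are bounded. So Theorem 1 cannot hold for inverse-polynomial $\varepsilon$ unless $\mathrm{PPAD}\subseteq\mathrm{FP}$. Under the same assumption, Corollary 1 shows that $1/\varepsilon$ in [7] cannot be replaced by $\log(1/\varepsilon)$.

**(Symmetry)** In [6], the double roots $x_\pm$ must satisfy $kx_++(m-k)x_-=1$, so only the number $k$ of large roots matters. If the scores depend on the action, the choice of subset matters. There is still only one equation, and a sign change can be located by search. If the scores also depend on the player, there are three equations, and that search is no longer available.

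## 4 Learning Dynamics

The authors of [6] ask how last-iterate convergence can be obtained in three-player games, for example through optimism, mutation, or memory. Theorem 1 limits every efficient method, including centralized ones.

**Corollary 2 (No uniform linear convergence).** *Assume $\mathrm{PPAD}\not\subseteq\mathrm{FP}$. Consider a deterministic learning algorithm whose round $t$ takes time polynomial in $t$ and in the size $L$ of the game. There is no polynomial $P$ such that, in every heterogeneous $m$-3MA game, the gain from deviating in round $t$ is at most $2^{P(L)}e^{-t/P(L)}$.*

*Proof.* Otherwise, polynomially many rounds would solve the problem of Theorem 1. ∎

## 5 Conclusion

This study showed that the matching structure alone does not make three-player games tractable. Either of the two symmetries of $m$-3MA gives a polynomial-time algorithm, while the problem without them is PPAD-complete.

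Our hard instances use three-player interaction terms, and they do not obey the ordering of scores assumed in [6]. It remains open whether hardness persists with pairwise interactions only, or under that ordering. It is also open whether a natural learning rule attains the $\mathrm{poly}(m,1/\varepsilon)$ time that is achievable centrally.

# Appendix

## A Proofs

Throughout, $[\,\cdot\,]$ is the indicator of a statement and $\|\cdot\|$ is the maximum norm.

### A.1 Proof of Theorem 1

Membership in PPAD holds for all three-player games [2]. For hardness, we reduce from the PPAD-complete problem End-of-Line [1, 2]. Its input is two circuits $\mathsf S,\mathsf P:\{0,1\}^q\to\{0,1\}^q$ with $\mathsf P(0)=0\ne\mathsf S(0)$. A solution is a $u$ with $\mathsf P(\mathsf S(u))\ne u$, or a $v\ne0$ with $\mathsf S(\mathsf P(v))\ne v$. All constructions below take polynomial time.

**Lemma 1 (Affine form of End-of-Line).** *There is an absolute constant $\Theta$ for which we can construct*

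- *integer affine equations on $\mathbb R^n$, with $n$ even, that include $w_{2j-1}+w_{2j}=1$ for all $j\le n/2$ and whose set of $0/1$ solutions we call $W$,*
- *a point $w_0\in W$, and*
- *for each sign, an integer affine function $\theta^\pm$, an integer affine map $L^\pm$, a set $T^\pm\subseteq\{1,\dots,\Theta\}$, and integer vectors $e^\pm_\tau$ for $\tau\in T^\pm$.*

*They satisfy $\theta^\pm(W)\subseteq\{1,\dots,\Theta\}$. For $w\in W$ with $\tau=\theta^\pm(w)\in T^\pm$, define $w^\pm:=L^\pm w+e^\pm_\tau$. Then:*

(a) *If $w^\pm$ is defined, it lies in $W$ and $(w^\pm)^\mp=w$.*

(b) *The point $w_0^+$ is defined and $w_0^-$ is not. Call $w\in W\setminus\{w_0\}$ an* endpoint *if exactly one of $w^+,w^-$ is defined. Every endpoint yields a solution of End-of-Line.*

(c) *The map $w\mapsto(\theta^-(w),L^-w-w)$ is injective on $W$.*

Next we describe the switches. Let $h_j:=10+j/n$ and $\eta:=1/(10n)$. For $p\in\mathbb R$, let $\mathcal R(p)$ be the set of $r\in[0,1]^n$ such that, for all $j$,
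$$r_j>0\Rightarrow p\le h_j(3r_j-1)+\eta,\qquad r_j<1\Rightarrow p\ge h_j(3r_j-1)-\eta.\tag{1}$$
Two banks of switches $r,s$ are observed through
$$S(r,s):=\big(A^+(r),\ t(s)-t(r),\ -A^-(s)\big),\qquad t(r):=\sum_{j=1}^nB^jr_j.\tag{2}$$
Here $B$ is a positive integer, and $A^\pm$ are integer affine functions whose linear coefficients $\alpha^\pm_j$ are positive. Let $R$ be an integer of polynomial length with $\|S\|\le R$ on $[0,1]^{2n}$.

The points $-24,-23,-1,1,23,24$ cut $[-24,24]$ into closed intervals $J_{-2},\dots,J_2$. They give a grid of 25 cells $Q_{i,j}:=J_i\times J_j$. A *flow* assigns to each edge of the grid a crossing direction and an integer-valued function of $S\in\mathbb R^3$. We require the following.

- Each function is computed by a decision tree of size bounded by an absolute constant.
- Each test has the form $\ell\cdot S>\ell_0$, with rational data and $\sum_k|\ell_k|\le2$. Its *margin* at $S$ is $|\ell\cdot S-\ell_0|$.
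- One boundary edge carries the constant $1$ outward, and the other boundary edges carry $0$.

**Lemma 2 (Flow).** *We can construct $B$, $A^\pm$, and a flow with the following property. Let $Q$ be a cell, $(p_1,p_2)\in Q$, $r\in\mathcal R(p_1)$, and $s\in\mathcal R(p_2)$. At $S(r,s)$, every test performed by the trees of the four edges of $Q$ has margin at least $1/2$, and the net flow into $Q$ is zero unless $r$ is an endpoint.*

**Lemma 3 (Polynomial equations).** *We can construct a rational polynomial map $G:[-27,27]^3\to\mathbb R^3$, of polynomial degree, such that*

(G1) *$\pm p_k\ge25$ implies $\pm G_k(p)\ge R+2$, and*

(G2) *if $r\in\mathcal R(p_1)$, $s\in\mathcal R(p_2)$, and $\|S(r,s)-G(p)\|\le1/20$, then $r$ is an endpoint.*

**Lemma 4 (Game).** *We can construct a heterogeneous $m$-3MA game and $\varepsilon>0$ with the following property. In every $\varepsilon$-equilibrium, the values satisfy $C\in[-27,27]^3$, and one can read off $r\in\mathcal R(C_1)$ and $s\in\mathcal R(C_2)$ with $\|S(r,s)-G(C)\|\le1/20$.*

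By Lemma 4, (G2), and Lemma 1(b), every $\varepsilon$-equilibrium yields a solution of End-of-Line. Each player in this game has an action that always pays $-26$, so additional actions that always pay $-30$ are never played. We add polynomially many of them and rescale all scores to $[0,1]$. This makes $2^{-\lceil m^\kappa\rceil}$ smaller than the rescaled $\varepsilon$. ∎

### A.2 Proof of Lemma 1

**The tape.** Take a cyclic tape of $\ell=2\rho\omega$ bits, read as $2\rho$ rows of width $\omega$. The *parents* of position $i$ are $i-\omega-1$, $i-\omega$, and $i-\omega+1$. A circuit can be laid out row by row using copies, swaps of neighbors, and NAND gates. Hence, for polynomial $\rho,\omega\ge2$, we can give each position a Boolean *rule*, depending only on its parents in the preceding row, such that

- rows $1,\dots,\rho$ compute $\mathsf S$ from row $0$ into row $\rho$, and
- rows $\rho+1,\dots,2\rho\equiv0$ compute $\mathsf P$ from row $\rho$ into row $0$.

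Only the first $q$ positions of rows $0$ and $\rho$ are used. The others in these two rows always stay zero.

**The schedule.** A *stage* declares each position to be *zero*, *free*, or *bound* to equal the value of its rule. A step is either idle or changes the status of one position:

- *write*: zero to bound;
- *erase*: bound to zero;
- *check*: free to bound;
- *release*: bound to free.

Write and erase add the value of the rule to the bit modulo $2$. We apply them only where no bound position depends on the bit, so they are bijections between the tapes allowed by consecutive stages. The other steps leave the tape unchanged.

Start with row $0$ free and everything else zero. The first phase performs, one position at a time, the following steps.

1. Write rows $1,\dots,2\rho-1$.
2. Check row $0$.
3. Release row $\rho$.
4. Erase rows $\rho-1,\dots,1,0,2\rho-1,\dots,\rho+1$, in this order.

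Now row $\rho$ is free and everything else is zero. The second phase does the same with all row numbers shifted by $\rho$ and with the rule "copy the middle parent" everywhere. It returns to the initial stage, so the schedule is cyclic.

A *vertex* is a stage together with a tape that it allows. An edge performs the next step, provided that the next stage allows the resulting tape. All in-degrees and out-degrees are at most one.

A vertex lacks a successor only before a failing check. It lacks a predecessor only just after the release of a position that violates its rule. Neither occurs in the second phase, where all rows are equal during checks and releases.

In the first phase, a failing check means $\mathsf P(\mathsf S(u))\ne u$, where $u$ is row $0$. A violation after a release means $\mathsf S(\mathsf P(v))\ne v$, where $v$ is row $\rho$. In this case $v$ determines the tape. It also determines the stage, because the position just released must be the last coordinate in which $\mathsf S(\mathsf P(v))$ and $v$ differ. So $v=0$ gives exactly one vertex without a predecessor, which we call $w_0$. It has a successor, since its next step is not a check. This proves (b), once vertices are encoded.

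**The encoding.** Insert idle steps so that the number of stages is a multiple of $\ell$ and the step leaving stage $\sigma$ acts at position $\sigma\bmod\ell$. The *pattern* of a position consists of its bit and the bits of its three parents. We encode a vertex by bits $N_\sigma$ and $P_{i,\pi}$. Here $N_\sigma=1$ if the stage is $\sigma$, and $P_{i,\pi}=1$ if position $\sigma+i$ has pattern $\pi\in\{0,1\}^4$, where $\sigma$ is the current stage. We impose the following equations:

- $\sum_\sigma N_\sigma=1$, and $\sum_\pi P_{i,\pi}=1$ for each $i$;
- any two patterns containing the same position give it the same bit;
- $N_\sigma+P_{i,\pi}+(\text{a new slack bit})=1$ whenever stage $\sigma$ forbids $\pi$ at position $\sigma+i$.

Finally, we pair every bit with a new bit that equals its complement. All these equations are affine, and their $0/1$ solutions correspond bijectively to the vertices. Slack and complement bits are affine functions of $(N,P)$.

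Let $\theta^+$ encode the kind of the next step, its rule, and the four patterns containing the position where it acts. Each of these items ranges over a set of constant size and is a linear function of $N$ or of one vector $P_{i,\cdot}$. In mixed radix, they form one integer affine function with values in $\{1,\dots,\Theta\}$.

The value of $\theta^+$ determines whether a successor exists, which defines $T^+$. It also determines how the four patterns change, and no other pattern changes. Let $L^+$ advance $N$ by one stage, shift the index $i$ of $P$ accordingly, and recompute the slack and complement bits. Then the successor of $w$ differs from $L^+w$ by a vector depending only on $\theta^+(w)$. Define $\theta^-$, $T^-$, $L^-$, and $e^-_\tau$ in the same way from the preceding step. This proves (a).

For (c), suppose that $w$ and $w'$ have the same image. Then $N-N'$ and $P-P'$ are invariant under the cyclic shifts. So $N-N'$ is constant with sum zero, and it vanishes. Also, $P_{i,\pi}-P'_{i,\pi}$ does not depend on $i$. It vanishes at $i=-1$, because $\theta^-$ records that pattern. Hence $w=w'$. ∎

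### A.3 Proof of Lemma 2

Choose $B\ge200n$ larger than twice the absolute value of every entry of $L^-w-w$, for all $w\in\{0,1\}^n$.

**Properties of the switches.** Let $r\in\mathcal R(p)$. By (1), $r=\boldsymbol0$ if $p\ge23$, and $r=\boldsymbol1$ if $p\le-23$. If $|p|\le1$, each $r_j$ lies in $\{0,1\}\cup[1/4,2/5]$.

Let $w\in\{0,1\}^n$ and $\Delta:=t(r)-t(w)$. We claim that
$$r\ne w\text{ and }|\Delta|<1\quad\Longrightarrow\quad(p>1\text{ and }\Delta<0)\ \text{ or }\ (p<-1\text{ and }\Delta>0).\tag{3}$$
Let $j$ be the largest index with $r_j\ne w_j$. If $|r_j-w_j|\ge1/(50n)$, then $|\Delta|\ge B^j/(50n)-B^j/(B-1)\ge1$. So $|r_j-w_j|<1/(50n)$, and there are two cases.

- If $w_j=1$, then (1) gives $p\ge2h_j-0.76/n>2h_i+\eta$ for all $i<j$. Hence $r_i=0$ for all $i<j$, so $\Delta<0$ and $p>1$.
- If $w_j=0$, then (1) gives $p\le-h_j+0.76/n<-h_i-\eta$ for all $i<j$. Hence $r_i=1$ for all $i<j$, so $\Delta>0$ and $p<-1$.

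This proves (3). Put $\chi_\pm(x):=[x>\pm1/2]$. By (3), the test $\chi_+(\Delta)$ has margin at least $1/2$ when $p\ge-1$, and $\chi_-(\Delta)$ has margin at least $1/2$ when $p\le1$. Moreover,
$$\chi_-(\Delta)-\chi_+(\Delta)=[r=w]\qquad\text{when }|p|\le1.\tag{4}$$

**The statistics.** Choose an integer $M\ge4$ with $|t(L^\pm r-r)|\le M/4$ on $[0,1]^n$. Write the equations of $W$ as $E_1=\dots=E_g=0$, listing the pair equations $r_{2j-1}+r_{2j}-1=0$ last. Define
$$A^\pm(r):=\sum_{i=1}^g\Lambda^iE_i(r)+M\theta^\pm(r)+t(L^\pm r-r),$$
where $\Lambda$ is a sufficiently large integer of polynomial length. Every variable occurs in exactly one pair equation, with coefficient $1$, so all linear coefficients are positive.

Let $r\in\mathcal R(p)$ with $|p|\le1$, and suppose $r\notin W$. If $r$ has a fractional coordinate, its pair equation is violated. Every violated pair equation is violated by at least $1/5$. If $r$ has no fractional coordinate, all $E_i(r)$ are integers. In both cases, the last nonzero $E_i(r)$ has absolute value at least $1/5$. For large $\Lambda$, we therefore have, when $|p|\le1$,
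$$r\notin W\Rightarrow|A^\pm(r)|\ge(\Theta+1)M,\qquad r\in W\Rightarrow A^\pm(r)=M\theta^\pm(r)+t(L^\pm r-r).\tag{5}$$
By Lemma 1(c) and the choices of $B$ and $M$, the integer-valued function $A^-$ is injective on $W$.

**The flow.** Define
$$V_\pm:=\sum_{\tau\in T^+}\big[|S_1-\tau M|<\tfrac M2\big]\Big(\chi_\pm(S_2)-\chi_\pm\big(S_2-S_1+\tau M-t(e^+_\tau)\big)\Big),$$
$$\begin{aligned}H_\pm:={}&\sum_{\tau\in T^-}\big[|S_3+\tau M|<\tfrac M2\big]\Big(\chi_\pm(-S_2)-\chi_\pm\big(-S_2+S_3+\tau M-t(e^-_\tau)\big)\Big)\\&+\big[|S_3+A^-(w_0)|<\tfrac12\big]\chi_\pm(-S_2),\end{aligned}$$
$$U_\pm:=\chi_\pm\big(S_2+t(\boldsymbol1)-t(w_0)\big).$$
Each decision tree first evaluates the brackets, and then only those $\chi_\pm$ whose bracket equals one. The flow runs along the following paths.

| Path | Flow across both edges |
|---|---|
| $Q_{0,-2}\to Q_{0,-1}\to Q_{0,0}$ | $V_-$ |
| $Q_{0,0}\to Q_{0,1}\to Q_{0,2}$ | $V_+$ |
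| $Q_{2,0}\to Q_{1,0}\to Q_{0,0}$ | $H_+$ |
| $Q_{0,0}\to Q_{-1,0}\to Q_{-2,0}$ | $H_-$ |
| $Q_{-2,2}\to Q_{-2,1}\to Q_{-2,0}$ | $U_+$ |
| $Q_{-2,0}\to Q_{-2,-1}\to Q_{-2,-2}$ | $U_-$ |

One unit leaves through the bottom of $Q_{-2,-2}$. All other edges carry zero.

**Margins.** The functions $V_\pm$ occur only on cells with $|p_1|\le1$. There, (5) shows that their brackets have margin at least $1/2$ and that
$$V_\pm=\chi_\pm(t(s)-t(r))-\chi_\pm(t(s)-t(r^+))$$
if $r\in W$ and $r^+$ is defined. Otherwise $V_\pm=0$.

Likewise, $H_\pm$ occur only on cells with $|p_2|\le1$. Their brackets have margin at least $1/2$, and
$$H_\pm=\begin{cases}\chi_\pm(t(r)-t(s))-\chi_\pm(t(r)-t(s^-))&\text{if }s\in W\text{ and }s^-\text{ is defined},\\ \chi_\pm(t(r)-t(w_0))&\text{if }s=w_0,\\0&\text{otherwise.}\end{cases}$$
The functions $U_\pm$ occur only on cells where $r=\boldsymbol1$, and there $U_\pm=\chi_\pm(t(s)-t(w_0))$.

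Thus every $\chi_\pm$ that is evaluated compares one bank of switches with a $0/1$ vector. In the table, $\chi_+$ is used only where the coordinate $p_k$ driving that bank is at least $-1$, and $\chi_-$ only where it is at most $1$. So all margins are at least $1/2$.

**Conservation.** The middle cell of each path has equal inflow and outflow. Five end cells are balanced because one bank is $\boldsymbol0$ or $\boldsymbol1$ there:

- In $Q_{0,2}$ and $Q_{-2,2}$, we have $s=\boldsymbol0$, so $V_+=0$ and $U_+=0$, respectively.
- In $Q_{0,-2}$ and $Q_{-2,-2}$, we have $s=\boldsymbol1$, so $V_-=0$ and $U_-=1$, respectively.
- In $Q_{2,0}$, we have $r=\boldsymbol0$, so $H_+=0$.

In $Q_{-2,0}$, we have $r=\boldsymbol1$, so $H_-=[s=w_0]$. By (4), this equals $U_--U_+$, and the cell is balanced.

It remains to consider $Q_{0,0}$. By (4), its net inflow $(V_--V_+)-(H_--H_+)$ equals
$$[r^+\text{ defined}]\big([s=r]-[s=r^+]\big)-[s^-\text{ defined}]\big([r=s]-[r=s^-]\big)-[r=s=w_0].$$
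By Lemma 1(a), $s=r^+$ holds exactly when $r=s^-$, so these two terms cancel. What remains is
$$[r=s\in W]\,\big([r^+\text{ defined}]-[r^-\text{ defined}]-[r=w_0]\big),$$
which is nonzero only if $r$ is an endpoint. ∎

### A.4 Proof of Lemma 3

Let $\Omega:=[-R-3,R+3]^3$. We use two standard facts (see [17], Section 4.2).

- Let $K$ be a finite disjoint union of nonempty compact convex polytopes in the interior of $\Omega$. Then $\Omega\setminus K$ is homotopy equivalent to a wedge of 2-spheres, one for each polytope. By the Hurewicz theorem, based maps $S^2\to\Omega\setminus K$ realize every list of winding numbers about the polytopes, and a map extends over the ball if all its winding numbers vanish.
- Two maps $S^2\to S^2$ of equal degree are homotopic.

**Forbidden sets.** For an edge $e$ and a leaf of its tree, consider the points of $[-R-1,R+1]^3$ that reach this leaf with all margins at least $1/4$. They form a compact convex polytope, and different leaves give disjoint polytopes. Let $K_e$ be their union.

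For a cell $Q$, run its four trees one after another and form polytopes in the same way. Let $K_Q$ be the union of those on which the net flow into $Q$ is zero. Then $K_Q\subseteq K_e$ for each edge $e$ of $Q$.

**A continuous map.** We construct a continuous $G_0:[-27,27]^3\to\Omega$ that sends

1. each $Q\times[-24,24]$ into the closure of $\Omega\setminus K_Q$,
2. the set $\{\|p\|\ge24\}$ into $\partial\Omega$, and
3. each set $\{\pm p_k\ge25\}$ into the facet $\{\pm S_k=R+3\}$.

Fix a point $*\in\partial\Omega$. In $[-24,24]^3$, set $G_0=*$ on the faces $p_3=\pm24$ and on the vertical segments over the grid vertices. The boundary of each rectangle $e\times[-24,24]$ now maps to $*$, so a map on this rectangle is a based 2-sphere. We orient it by the crossing direction of $e$.

For an interior edge $e$, choose a sphere in $\Omega\setminus K_e$ whose winding number about each polytope of $K_e$ is the value of the flow there. For a boundary edge with flow $0$, use the constant map. For the boundary edge with flow $1$, use a map of degree one onto $\partial\Omega$.

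The boundary of $Q\times[-24,24]$ now maps into $\Omega\setminus K_Q$. Its winding number about each polytope of $K_Q$ is the net outflow from $Q$, which is zero. So the map extends over this box with values in $\Omega\setminus K_Q$.

The boundary of $[-24,24]^3$ maps to $\partial\Omega$ with degree one. On the shell $24\le\|p\|\le25$, use a homotopy within $\partial\Omega$ to the map $p\mapsto(R+3)p/25$. Outside the shell, clip each coordinate to $[-25,25]$ and apply the same map. This gives $G_0$.

**A finite table.** All the polytopes above are defined by a bounded number of planes. Triangulate $\Omega$ by the barycentric subdivision of their arrangement. This triangulation has bounded size, has rational vertices, and is computable in polynomial time. All targets in requirements 1–3 are subcomplexes. The domains in these requirements do not depend on the instance.

The triangulation, together with this list of subcomplexes, therefore has one of finitely many isomorphism types. For each type that occurs, fix one map $G_0$ into the abstract complex that satisfies the requirements. By uniform continuity, there is an absolute constant $N$ such that the barycentric coordinates of each fixed map vary by less than $1/4$ over distances at most $2/N$.

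Partition $[-27,27]^3$ into cubes of side $1/N$. Label the points of each cube by a vertex whose barycentric coordinate at the image of the cube's center is at least $1/4$. Let $\sigma(p)$ be the smallest simplex containing $G_0(p)$. Then all points within $1/N$ of $p$ are labeled by vertices of $\sigma(p)$. Moreover, $\sigma(p)$ lies in every subcomplex required at $p$.

These labelings form a finite table that does not depend on the instance, and we build it into the reduction. The reduction computes the triangulation, identifies its type, and looks up the labels. It never computes $G_0$.

**The polynomial.** Let $G(p)$ be the expected label of a random point $p'$ with independent coordinates
$$p'_k=-27+\frac{54}{D}\,\mathrm{Bin}\Big(D,\frac{p_k+27}{54}\Big).$$
This is a Bernstein polynomial of degree $D$ in each variable. By Hoeffding's inequality, $\|p'-p\|>1/N$ has probability at most $6\exp(-2D/(54N)^2)$. All labels lie in $\Omega$. Hence, for a suitable $D=O(\log R)$, the point $G(p)$ is within $1/20$ of $\sigma(p)$ for every $p$. Requirement 3 now gives (G1).

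Under the hypothesis of (G2), some point of $\sigma(p)$ is within $1/10$ of $S:=S(r,s)$. Since $\|S\|\le R$, requirement 2 shows that $p\in Q\times[-24,24]$ for some cell $Q$. Suppose that $r$ is not an endpoint. By Lemma 2, the net flow at $S$ is zero and all margins are at least $1/2$. So the ball of radius $1/8$ about $S$ lies in $K_Q$. Then $\sigma(p)$ meets the interior of $K_Q$, contrary to requirement 1. ∎

### A.5 Proof of Lemma 4

The game has four kinds of actions. In the first two, one player is the *referee* and the other two are *guests*. Each player has a positive *weight* at such an action. Her *load* $\xi_k$ is her probability of playing the action divided by $\mu$ times her weight, where $\mu>0$ is a small common scale. All payoffs below are affine in each opponent's probability, so they define valid scores.

The parameters are chosen in the order $\delta,K,w_*,\mu,K',\varepsilon$. The numbers $K,K'$ are large, the others are small, and all have polynomial length.

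**Switch actions.** The action for $r_j$ has guests X and Y, with weights $\alpha_j^+$ and $B^j$. Its referee is Z, with weight $w_*$. The payoffs are
$$f_1=h_j(2-3\xi_2)+100(1-\xi_3),\qquad f_2=K(1-\xi_3),\qquad f_3=K(\xi_1+\xi_2-1).$$
The action for $s_j$ is obtained by shifting the players cyclically. Its guests are Y and Z, with weights $B^j$ and $\alpha_j^-$. Its referee is X, with weight $w_*$.

**Root actions.** Put $\lambda_k:=(1+\xi_k)/2$ for a guest and $\lambda_k:=3-\xi_k$ for the referee. For parameters $K_1,K_2,K_3\ge1000$, the payoffs are
$$f_k=K_k(\lambda_{k+1}\lambda_{k-1}-1).$$
The positive solution of the equations $\lambda_{k+1}\lambda_{k-1}=1+u_k$ is
$$\lambda_k=\Phi_k(u):=\sqrt{\frac{(1+u_{k+1})(1+u_{k-1})}{1+u_k}}.$$

We obtain polynomials from $\Phi_k$ by finite differences, as in approximation theory [18]. For $\beta=\pm1/2$, $\nu\le D$, and $|x|\le27$, the mean value theorem for finite differences gives
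$$\sum_{j=0}^{\nu}(-1)^{\nu-j}\binom{\nu}{j}\big(1+(j+1)\delta x\big)^\beta=\beta(\beta-1)\cdots(\beta-\nu+1)\,\delta^\nu x^\nu\big(1+O(D^2\delta)\big).$$
The product involving $\beta$ is nonzero. Multiplying three such identities expresses each monomial of $G_k$ through values of $\Phi_k$, with relative error $O(D^2\delta)$. For small $\delta$, we thus obtain rationals $\gamma_{k,j}$ with
$$\Big|\sum_{j\in\{1,\dots,D+1\}^3}\gamma_{k,j}\,\Phi_k(\delta j_1p_1,\delta j_2p_2,\delta j_3p_3)+G_k(p)\Big|\le\frac1{100}\quad\text{on }[-27,27]^3.\tag{6}$$

For each nonzero $\gamma_{k,j}$, create a root action with $K_l=1/(\delta j_l)$. If $\gamma_{k,j}>0$, player $k$ is a guest with weight $\gamma_{k,j}/2$, and $k+1$ is the referee. If $\gamma_{k,j}<0$, player $k$ is the referee with weight $|\gamma_{k,j}|$. The other two weights are $w_*$. In both cases, player $k$'s probability is $\mu$ times the sum of $\gamma_{k,j}\lambda_k$ and a known constant.

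**Floor and ceiling actions.** The floor action of player $k$ always pays $-26$ to her and $-30$ to the others.

At her ceiling action, her load $\xi_k$ is her probability divided by a number $v_k\in[1/2,2]$, fixed in Step 3. Player $k+1$ is the referee, with weight $w_*$. The payoffs are
$$f_k=26-\xi_{k+1},\qquad f_{k+1}=K'(\xi_k-1),\qquad f_{k-1}=-30.$$

Now fix an $\varepsilon$-equilibrium, with $\varepsilon<1$.

**Step 1: The values are bounded.** The floor actions give $C_k\ge-26$, so every played action pays at least $-27$.

Suppose that the largest value $C_k$ exceeds $27$. Then $k$ plays no floor action, and she plays a ceiling action only as its referee. She plays some action with probability at least $1/m$. Her load there is at least $\Xi:=1/(m\mu w_{\max})$, where $w_{\max}$ is the largest weight. We choose $\mu$ so that $\Xi$ is much larger than $K$ and all the $K_l$.

If $k$ is the referee of this action, both other players would receive less than $-27$ there. For a root action, this is because $\lambda_k\le0$. So they do not play it. Her own payoff is then negative, a contradiction.

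If $k$ is a guest of a switch action, she receives at most $\max(122,K)$, while the referee would receive at least $K(\Xi-1)$. If she is a guest of a root action, let $\lambda'\ge1/2$ be the factor of the other guest, and let $l$ be the referee. She receives at most $3K_k\lambda'$, while the referee would receive at least $K_l\lambda'(\Xi/2-2)$. In both cases, the referee's value exceeds $C_k$, again a contradiction.

Hence every action pays at most $27$, and every played action pays within $[-27,27]$.

**Step 2: Each action behaves as intended.** Consider the switch for $r_j$. From $f_2\le27$ we get $\xi_3\ge1-27/K>0$. So the referee plays it, and $|\xi_1+\xi_2-1|\le27/K$. Define $r_j:=\xi_1/(\xi_1+\xi_2)$. Then $\xi_1$ and $\xi_2$ are within $27/K$ of $r_j$ and $1-r_j$.

If $r_j>0$, then X plays the action, so
$$C_1-\varepsilon\le f_1\le h_j(3r_j-1)+3600/K.$$
If $r_j<1$, then Y plays it, so $\xi_3\le1+27/K$ and
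$$C_1\ge f_1\ge h_j(3r_j-1)-3600/K.$$
Taking $3600/K+\varepsilon\le\eta$, we get $r\in\mathcal R(C_1)$. The same argument gives $s\in\mathcal R(C_2)$. At least one guest plays each switch, so the referee's load is at most $2$.

Next consider a root action, say with referee $3$. If the referee did not play it, each guest would receive at least $500$. So she plays it, and $\lambda_1\lambda_2\ge0.97$.

Suppose that guest $1$ does not play it. Then $\lambda_1=1/2$ and $\lambda_2\ge1.9$, so guest $2$ plays it. This gives $\lambda_1\lambda_3\ge0.97$ and $\lambda_3\ge1.9$, so $f_1>27$, a contradiction. By symmetry, all three players play the action. Thus $\lambda_k=\Phi_k(u)$, where $u_l=f_l/K_l$ is within $\varepsilon$ of $C_l/K_l$. All three loads are at most $3$.

At the ceiling action of $k$, we always have $\xi_k\le1+27/K'$. If the referee plays it, then $\xi_k\ge1-27/K'$. In that case $k$ plays it too, so the referee's load is at most $53$. If $C_k<26$, the referee must play it.

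**Step 3: The probabilities sum to one.** Add the probabilities of player $k$ over all actions other than her own floor and ceiling. By (2), (6), and Step 2, the sum is
$$\mu\big(S_k(r,s)-G_k(C)+\beta_k+\mathrm{err}_k\big),\qquad|\mathrm{err}_k|\le1/40,$$
where $\beta_k$ is a known rational that does not depend on $\mu$. Indeed, (6) contributes an error of at most $1/100$. The remaining errors come from the switch loads, from the roles of weight $w_*$, and from replacing $u_l$ by $C_l/K_l$. The choices of $K$, $w_*$, and $\varepsilon$, respectively, make each of them at most $1/200$.

Set $v_k:=1-\mu\beta_k$, which lies in $[1/2,2]$ for small $\mu$. Take $K'\ge2160/\mu$, so that $27v_k/K'\le\mu/40$. Let $\varphi_k\ge0$ be player $k$'s probability on her floor action, and let $\xi_k$ be her load at her ceiling action. Her normalization constraint reads
$$\varphi_k+v_k(\xi_k-1)+\mu\big(S_k(r,s)-G_k(C)+\mathrm{err}_k\big)=0.\tag{7}$$

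If $C_k\le-25$, then (G1) gives $S_k-G_k\ge2$, and Step 2 gives $v_k(\xi_k-1)\ge-\mu/40$. The left side of (7) would be positive. So $C_k>-25$, which implies $\varphi_k=0$.

If $C_k\ge25$, then $S_k-G_k\le-2$ and $v_k(\xi_k-1)\le\mu/40$. The left side of (7) would be negative.

Hence $|C_k|<25$ and $|v_k(\xi_k-1)|\le\mu/40$. Equation (7) now gives $|S_k(r,s)-G_k(C)|\le1/20$. ∎

### A.6 Proof of Theorem 2

**Case 1.** Under uniform play, all actions give a player the same payoff.

**Case 2.** Let $g_i(x)$ be the payoff of action $i$ when both opponents play it with probability $x$. This is a polynomial of degree at most two, common to all players. After a perturbation much smaller than $\varepsilon$, it is nonconstant. It suffices to find $\boldsymbol x\in\Delta^{m-1}$ and $C$ such that $g_i(x_i)=C$ when $x_i>0$, and $g_i(0)\le C$ when $x_i=0$.

Let $M$ exceed every $|g_i|$ on $[0,2]$. In the $(x,C)$-plane, let $\Gamma_i$ be the arc that runs vertically from $(2,-M)$ to $(2,g_i(2))$, along the graph of $g_i$ to $(0,g_i(0))$, and vertically to $(0,M)$. Its height $C$ has at most three turning points, all at rational heights.

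A *position* is a choice of one point on each arc, all at the same height. Its *excess* is $\sum_ix_i-1$. A position with zero excess gives an equilibrium. We maintain a lower and an upper position such that

- their excesses have opposite signs, and
- on each arc, the subarc joining them stays between their two heights.

The two ends of the arcs satisfy both conditions.

Orient the subarcs from the lower position to the upper one, and suppose that some subarc has an interior turning point. Let $b$ be the greatest height of an interior local maximum of any subarc. Let $P$ consist of the first points at height $b$. Let $a<b$ be the least height attained after $P$ on any subarc, and let $P'$ consist of the last points at height $a$.

Each of the pairs (lower, $P$), ($P$, $P'$), and ($P'$, upper) satisfies the second condition. For the first and third pairs, this follows from the choice of first and last points. The same holds for the middle pair on a subarc where $P'$ precedes $P$. On a subarc where $P'$ follows $P$, it follows from the definitions of $a$ and $b$.

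One of the three pairs has excesses of opposite signs, and we continue with it. On a subarc attaining height $a$ after $P$, the point of $P'$ is an interior turning point. It is interior to none of the three new subarcs. So all subarcs are monotone after at most $3m$ rounds, and we then bisect on the height.

Every coordinate is rational or a root of a rational quadratic, so excesses can be computed to exponential precision. We stop as soon as an excess is small enough that rounding and normalizing $\boldsymbol x$ changes all payoffs by at most $\varepsilon/4$. On a monotone subarc, $x_i$ is a $\tfrac12$-Hölder function of the height, with at most an exponential constant. Hence polynomially many bisections suffice.

**Case 3.** Write the payoffs as $c_i+b_iy_i$ for X and $c'_i+b'_ix_i$ for Y. Perturb the scores by at most $\varepsilon/2$ so that all slopes are nonzero, the $c_i$ are distinct, and the $c'_i$ are distinct. We compute an exact equilibrium of the perturbed game.

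Call $i$ *coordinating* if $b_i,b'_i>0$. Among the coordinating actions, keep one that maximizes $c_i$ and one that maximizes $c'_i$, and delete the rest. Every equilibrium of the smaller game is an equilibrium of the full game. Indeed, a deleted action is unplayed, so it pays each player no more than one of the kept actions does.

Enumerate the $O(m^2)$ possible positions of $C_1$ among the $c_i$ and of $C_2$ among the $c'_i$, including ties. Consider a non-coordinating action with $c_i\ne C_1$ and $c'_i\ne C_2$. It cannot be played by exactly one player, since her payoff there would differ from her value. If neither plays it, then $c_i<C_1$ and $c'_i<C_2$. If both play it, one of these inequalities is reversed, because one slope is negative.

So the supports are determined except at two coordinating actions and two tied actions, and we enumerate the possibilities there. For given supports, the equilibrium conditions form a linear program. By Nash's theorem, one of these $O(m^2)$ programs is feasible. ∎
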